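# Exact Test Error of Nonlinear Graph Networks with a Trained Readout on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the test error of nonlinear graph neural networks on sparse, partially labelled graphs, when the hidden layers are frozen and the trained readout has dimension proportional to the number of nodes. The result holds at every fixed depth and for smooth convex losses, including the logistic loss. It follows from a non-asymptotic characterization of ridge-penalized empirical risk minimization with non-Gaussian samples on an arbitrary dependency graph of degree $n^{o(1)}$. For one hidden layer on the sparse contextual stochastic block model, we reduce the misclassification rate to five scalar equations.

## 1 Introduction

In node classification, a graph neural network (GNN) computes the representation of each node from the attributes of its neighbours. Nearby nodes share inputs. The training samples therefore depend on one another and on the test samples, and on a sparse graph these correlations do not vanish as the graph grows.

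The standard model for this task is the contextual stochastic block model (CSBM) [8]. Exact high-dimensional predictions have been derived by the replica method for linear networks on graphs of diverging degree [9, 10, 22]. On sparse graphs, the optimal local classifier is known when the attributes have fixed dimension [3]. A recent survey [2] notes that precise error rates for trained GNNs are unavailable beyond the linear case. It poses as a central open problem the generalization error of a trained nonlinear GNN on the sparse CSBM with partial labels.

Existing results on dependent samples do not cover this problem. Ridge regression has been solved for Kronecker-product covariances [1, 18]. It has also been solved for independent pairs of arbitrarily dependent samples, by removing a whole pair and tracking a matrix-valued correction [19]. The closest work for other losses is that of Mallory, Huang and Austern [17]. They prove Gaussian universality of logistic regression under block dependence, $m$-dependence and certain mixing conditions, assuming a central limit theorem for projections of the data. Their exact analysis requires a covariance that is a sum of a fixed number of Kronecker products. Both [17] and [19] rely on a partition of the sample into independent or nearly independent blocks. An expander cannot be cut into bounded blocks without discarding a constant fraction of its nodes.

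We solve the problem of [2] for networks whose readout is trained and whose hidden weights are frozen. Training of the hidden layers is not covered. Our contributions are the following.

- We characterize the training and test predictions of convex empirical risk minimization on any dependency graph of degree $\Delta$, with error $O(n^{-c/\log\Delta})$. We assume no block structure, no factorization of the covariance and no central limit theorem for the data.
- We prove that the resulting fixed-point system has a unique solution, which is stable uniformly in the dimension.
- We deduce the test loss of deep nonlinear graph convolutional networks on the sparse CSBM. With one hidden layer, five scalars determine the misclassification rate.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the trace norm. For a random vector $Y\in\mathbb R^n$, we set $\|Y\|_{(n)}=(n^{-1}\mathbb E\|Y\|^2)^{1/2}$. A scalar added to a matrix stands for a multiple of the identity, and $\odot$ is the entrywise product. Unless stated otherwise, the constants $C,c>0$ depend only on the parameters $\kappa$ and $\lambda$ below, and may differ between occurrences.

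## 2 Settings

We observe samples $(x_v,y_v)\in\mathbb R^p\times\mathbb R$ for $v\in[n]$. Let $X\in\mathbb R^{n\times p}$ have rows $x_v^\top$, and let $X_U$ consist of the rows indexed by $U$. For $\lambda>0$, we study
$$\hat\theta=\arg\min_{\theta\in\mathbb R^p}\ \frac1n\sum_{v}\ell_v(x_v^\top\theta,y_v)+\frac\lambda2\|\theta\|^2 .\tag{1}$$
Test samples are included among the $n$ samples, with $\ell_v=0$. Fix $\kappa\ge1$.

**H1.** There are a standard Gaussian vector $\xi$ and index sets $S_v$ such that $(x_v,y_v)$ is a function of $\xi_{S_v}$. Let $N(v)=\{v\}\cup\{u:S_u\cap S_v\ne\emptyset\}$. For some $\Delta\ge2$ and all $v$, we have $|N(v)|\le\Delta$ and $\|\mathbb E(x_v,y_v)\|\le\kappa\Delta$.

The sets $N(v)$ define the *dependency graph*. Its ball $N_k(v)$ of radius $k$ has at most $\Delta^k$ nodes. An $n\times n$ matrix $M$ is called *local* if $M_{vu}=0$ for $u\notin N(v)$.

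**H2.** We have $p\le\kappa n$ and $\|\mathbb E(X,y)\|_F\le\kappa\sqrt n$. The map $\xi\mapsto(X,y)$ is $\kappa$-Lipschitz for the Frobenius norm.

The samples need not be identically distributed. Discrete variables, such as the graph and the class labels, are handled by conditioning on them.

**H3.** Each $\psi_v=\partial_h\ell_v(h,y)$ is $C^2$ and nondecreasing in $h$. Its first and second partial derivatives, and $|\psi_v(0,0)|$, are bounded by $\kappa$.

This covers the square loss and the logistic loss $\log(1+e^h)-(1+y)h/2$. For $h\in\mathbb R^n$, we write $\psi(h)=(\psi_v(h_v,y_v))_v$.

**Example: graph convolutional networks.** Fix a graph on $[n]$, labels $y\in\{\pm1\}^n$ and a signal $\nu\in\mathbb R^d$. The attribute matrix is $y\nu^\top+\xi$, where $\xi\in\mathbb R^{n\times d}$ is standard Gaussian. As in [16], let
$$P_{uv}=\{(1+\deg u)(1+\deg v)\}^{-1/2}$$
when $u$ and $v$ are equal or adjacent, and $P_{uv}=0$ otherwise. Let $\Phi$ be the composition of $L$ layers $F\mapsto\sigma(PFW_l^\top)$, where $\sigma$ is Lipschitz and the $W_l$ are deterministic with bounded operator norms. The readout is trained on
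$$X=\Phi(y\nu^\top+\xi)-\mathbb E\,\Phi(\xi).\tag{2}$$
The centring term involves neither the labels nor the signal. It vanishes for odd activations such as $\tanh$, and it is needed for ReLU. Appendix A verifies H1 and H2.

## 3 Main results

Let $Z=X-\mathbb EX$ and $\Sigma_{uv}=\operatorname{Cov}(x_u,x_v)$. Define the linear maps
$$\mathcal S(M)=\tfrac1n\mathbb E[Z^\top MZ]=\tfrac1n\sum_{u,v}M_{uv}\Sigma_{uv},\qquad \mathcal T(A)=\tfrac1n\mathbb E[ZAZ^\top].$$
Thus $\mathcal T(A)_{vu}=n^{-1}\operatorname{tr}(A\Sigma_{uv})$, and $\mathcal T(A)$ is local under H1.

**Definition 1.** A *triple* $(\mu,R,\Gamma)$ consists of a vector in $\mathbb R^p$ and two positive semidefinite $p\times p$ matrices. Set $T=\mathcal T(R)$ and $V=\mathcal T(\Gamma)$, and draw $g\sim\mathcal N(0,V)$ independently of $\xi$. The *field* of the triple is the unique solution $h\in\mathbb R^n$ of
$$h+T\psi(h)=\omega,\qquad \omega=X\mu+g.\tag{3}$$
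We also set
$$s=\psi(h),\quad D=\operatorname{diag}\big(\partial_h\psi_v(h_v,y_v)\big),\quad B=\mathbb E[D(I+TD)^{-1}],\quad \Xi=\mathbb E[ss^\top].$$

The fixed-point system is
$$\lambda\mu+\tfrac1n\mathbb E[X^\top s]=0,\qquad R=(\lambda+\mathcal S(B))^{-1},\qquad \Gamma=R\,\mathcal S(\Xi)R.\tag{4}$$
We measure performance by averages $\mathcal G(h)=n^{-1}\sum_v\phi_v(h_v,y_v)$. Here the $\phi_v$ are arbitrary deterministic functions satisfying
$$|\phi_v(z)-\phi_v(z')|\le(1+\|z\|+\|z'\|)\|z-z'\|.$$

**Theorem 1.** *Assume H1–H3. Then (4) has a unique solution $(\mu_\star,R_\star,\Gamma_\star)$, and its field $h_\star$ satisfies*
$$\|\mathbb E\hat\theta-\mu_\star\|+\mathbb E\big|\mathcal G(X\hat\theta)-\mathbb E\,\mathcal G(h_\star)\big|\le C\,n^{-c/\log\Delta}.$$

The proof is in Appendix E. The error is polynomially small when $\Delta$ is bounded, and it tends to zero whenever $\Delta=n^{o(1)}$. Moreover, (3) is a local problem. Up to an average error $Ce^{-cr}$, the coordinate $h_v$ can be computed from the scalars $(\omega_u,y_u)_{u\in N_r(v)}$ (Lemma 2).

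For intuition, take the square loss $(h-y)^2/2$ on a labelled set $\mathcal L$. On the unlabelled set $\mathcal U$, equation (3) becomes
$$h_{\mathcal U}=\omega_{\mathcal U}+T_{\mathcal{UL}}(I+T_{\mathcal{LL}})^{-1}(y_{\mathcal L}-\omega_{\mathcal L}).$$
The readout thus acts as a fixed predictor $\mu_\star$ plus Gaussian noise, followed by a propagation of the training residuals along the graph. Such a step is added by hand in [14]. Here it results from fitting a high-dimensional readout. It is absent at test nodes that belong to an independent graph.

For independent samples, $T$ is diagonal and (3) is the familiar proximal equation [11]. The decomposition of a test score into $x^\top\mu$ and a Gaussian term appears for independent non-Gaussian data in [23]; see also [24]. For independent pairs and the square loss, $B$ reduces to the $2\times2$ correction of [19].

Theorem 1 combines two intermediate results.

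**Definition 2.** A triple with $\|\mu\|+\|R\|+\|\Gamma\|\le C_0$ is a *$\delta$-solution* if
$$\big\|\lambda\mu+\tfrac1n\mathbb E[X^\top s]\big\|+\tfrac1n\|R(\lambda+\mathcal S(B))-I\|_1+\tfrac1n\|\Gamma-R\mathcal S(\Xi)R\|_1\le\delta .$$

**Proposition 1.** *Assume H2 and H3. The system (4) has a unique solution, and $\|\mu_\star\|+\|R_\star\|+\|\Gamma_\star\|\le C$. The fields of any two $\delta$-solutions can be coupled, with the same $(X,y)$, so that*
$$\|\mu^1-\mu^2\|+\|h^1-h^2\|_{(n)}\le C\delta^{1/4},$$
*where the last constant also depends on $C_0$.*

**Proposition 2.** *Assume H1–H3. For some $\delta_n=Cn^{-c/\log\Delta}$, there is a $\delta_n$-solution with $C_0\le C$ whose field satisfies*
$$\|\mathbb E\hat\theta-\mu\|+\mathbb E|\mathcal G(X\hat\theta)-\mathbb E\,\mathcal G(h)|\le\delta_n.$$

To prove Proposition 2, we remove all samples that depend on a given one, extending the group removal of [19]. The groups now overlap, so removing one can change the predictions on its boundary by order one. The usual linearization of the optimality condition therefore fails. We use an exact secant identity instead, and show that the boundary effect is negligible when tested against the central sample (Lemma 5).

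## 4 The sparse contextual stochastic block model

Draw the labels $y_v$ uniformly from $\{\pm1\}$. Join each pair of nodes with probability $c_{\rm in}/n$ if their labels agree and $c_{\rm out}/n$ otherwise. Draw $\nu\sim\mathcal N(0,\beta I_d/d)$, and put each node in $\mathcal L$ with a fixed probability in $(0,1)$. All draws are independent, and the parameters $c_{\rm in},c_{\rm out},\beta$ are fixed. The ratios $p/n$ and $d/n$ are bounded above and below.

We use the logistic loss on $\mathcal L$. In this section, expectations are conditional on the graph, $y$, $\nu$ and $\mathcal L$, and constants depend on the model parameters.

### 4.1 Deep networks

**Corollary 1.** *Consider the network (2) at any fixed depth, and a function $\phi$ as in Section 3. With probability tending to one,*
$$\mathbb E\Big|\frac1{|\mathcal U|}\sum_{v\in\mathcal U}\big\{\phi(x_v^\top\hat\theta,y_v)-\mathbb E\,\phi(h_{\star v},y_v)\big\}\Big|\le Cn^{-c/\log\log n}.$$

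The hidden weights may be random or pretrained on independent data, provided that their operator norms are bounded.

### 4.2 One hidden layer

Let $X=\sigma(P(y\nu^\top+\xi)W^\top)$. Assume that $\sigma$ is odd, nonlinear and $C^2$, with $\sigma'$ and $\sigma''$ bounded. Assume that $\Omega=WW^\top$ has unit diagonal, bounded norm and off-diagonal entries at most $n^{-1/4}$ in absolute value. Independent uniform unit rows satisfy this with high probability.

For $\zeta\sim\mathcal N(0,I_n)$, define
$$K=\operatorname{Cov}(\sigma(P\zeta)),\qquad \bar P=\operatorname{diag}(\mathbb E\,\sigma'(P\zeta))P,\qquad K_1=\bar P\bar P^\top,\qquad K_0=K-K_1 .$$
By Gaussian integration by parts, $K_0=\operatorname{Cov}(\sigma(P\zeta)-\bar P\zeta)\succeq0$. Write $\Omega_0=I$ and $\Omega_1=\Omega$. Given $m\in\mathbb R$ and $b_0,b_1,q_0,q_1\ge0$, set
$$R=(\lambda+b_0+b_1\Omega)^{-1},\qquad\Gamma=R(q_0+q_1\Omega)R,\qquad\mu=mRW\nu ,$$
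$$T'=\sum_{i=0}^1\tfrac1n\operatorname{tr}(\Omega_iR)K_i,\qquad \omega'\sim\mathcal N\Big(\langle W\nu,\mu\rangle\bar Py,\ \sum_{i=0}^1\big\{\mu^\top\Omega_i\mu+\tfrac1n\operatorname{tr}(\Omega_i\Gamma)\big\}K_i\Big).$$
Let $h'$ solve $h'+T'\psi(h')=\omega'$, and define $s',D',B',\Xi'$ as in Definition 1. The five equations are
$$m=-\tfrac1n\mathbb E\langle\bar Py,s'\rangle,\qquad b_i=\tfrac1n\operatorname{tr}(K_iB'),\qquad q_i=\tfrac1n\operatorname{tr}(K_i\Xi'),\qquad i=0,1.\tag{5}$$

**Theorem 2.** *The system (5) has a unique solution, and*
$$\frac1{|\mathcal U|}\sum_{v\in\mathcal U}\Big(\mathbf 1\{y_v\,x_v^\top\hat\theta\le0\}-\mathbb P(y_vh'_v\le0)\Big)\longrightarrow0\quad\text{in probability.}$$

The proof is in Appendix F. For independent samples, the nonlinear part of a random feature map acts as white noise [12, 13]. On a sparse graph its covariance is $K_0$, which links nodes with overlapping neighbourhoods. The nonlinearity therefore also takes part in the propagation of residuals, through $T'$.

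## 5 Conclusion

We have characterized the predictions of a high-dimensional readout trained on graph-dependent samples. This gives the test error of nonlinear GNNs with frozen hidden layers on the sparse CSBM. The analysis requires a fixed positive ridge, a smooth loss, and features that are Lipschitz in Gaussian inputs and approximately centred. We have not optimized the exponent in Theorem 1. The case of trained hidden layers remains open.

## A Sufficient conditions for H1 and H2

**Proposition 3.** *Consider (2) on a graph of maximal degree $d_{\max}$, with $p/n$ and $\|\nu\|$ bounded. Then H1 and H2 hold with $\Delta=(d_{\max}+2)^{2L}$ and with $\kappa$ independent of the graph.*

*Proof.* Since $\|P\|\le1$, the map $\Phi$ is Lipschitz with constant $\kappa_0=\prod_l(\operatorname{Lip}(\sigma)\|W_l\|)$. Hence
$$\|\mathbb EX\|_F\le\kappa_0\|y\nu^\top\|_F=\kappa_0\|\nu\|\sqrt n.$$
Row $v$ of $\Phi$ depends only on the input rows within distance $L$ of $v$. The same bound applied to these rows gives $\|\mathbb Ex_v\|\le\kappa_0\|\nu\|\sqrt\Delta$. Two nodes share an input only if they are within distance $2L$, so $|N(v)|\le\Delta$. ∎

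## B Technical preliminaries

Fix an integer $r\ge1$ and put $\Lambda=\Delta^r$. We write $Y=O_*(a)$ if $\|Y\|_{L^q}\le C_q\Lambda^Ca$ for every $q\ge1$, uniformly in the node indices, with an exponent $C$ independent of $q$ and $r$. By Hölder's inequality, such bounds can be multiplied. Using moments of order at least 12, a maximum of $Cn$ such variables is $O_*(n^{1/12}a)$.

### B.1 Gaussian concentration

Let $\zeta,\tilde\zeta$ be independent standard Gaussian vectors, and let $\zeta^{(\rho)}=\rho\zeta+\sqrt{1-\rho^2}\,\tilde\zeta$. For locally Lipschitz functions with gradients of polynomial growth, we use the Poincaré inequality [20] and the covariance identity (see [6]):
$$\|f(\zeta)-\mathbb Ef(\zeta)\|_{L^q}\le C_q\|\nabla f(\zeta)\|_{L^q},\tag{6}$$
$$\operatorname{Cov}(f(\zeta),F(\zeta))=\int_0^1\mathbb E\langle\nabla f(\zeta^{(\rho)}),\nabla F(\zeta)\rangle\,d\rho.\tag{7}$$

**Lemma 1.** *Assume H2, and also H1 in (iii) and (iv).*

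1. *The variable $\|X\|+\|y\|$ has $L^q$ norm at most $C_q\sqrt n$.*
2. *We have $\|\Sigma_{uv}\|\le\kappa^2$, $\|\mathcal S(M)\|\le\kappa^2\|M\|_1/n$ and $\|\mathcal T(A)\|\le\kappa^2\|A\|_1/n$. Moreover $\operatorname{tr}(M\mathcal T(A))=\operatorname{tr}(\mathcal S(M)A)$. Applied blockwise, both maps preserve positive semidefiniteness.*
3. *If $a$ is independent of $x_v$, then $\|x_v^\top a\|_{L^q}\le(C_q+\|\mathbb Ex_v\|)\|a\|_{L^q}$. Also $y_v=O_*(1)$.*
4. *If $A$ is independent of $(x_u,x_v)$ and $\|A\|=O_*(1)$, then $n^{-1}x_v^\top Ax_u=n^{-1}\operatorname{tr}(A\Sigma_{uv})+O_*(n^{-1/2})$.*

*Proof.* For unit vectors $a,b$, the variable $a^\top Zb$ is a centred $\kappa$-Lipschitz function of $\xi$. It is therefore $\kappa$-sub-Gaussian, with variance at most $\kappa^2$. The same holds for $a^\top(y-\mathbb Ey)$. This gives (iii), and a union bound over $1/4$-nets gives (i).

By Cauchy–Schwarz, it also gives the bound on $\Sigma_{uv}$ and the bounds on $\mathcal S,\mathcal T$ for rank-one arguments. The singular value decomposition extends these to all matrices. The rest of (ii) follows from the definitions.

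For (iv), condition on $A$ and apply (6). The gradient is at most $C\|A\|\|X\|/n$, and the means contribute at most $\kappa^2\Delta^2\|A\|/n$. ∎

### B.2 Locality of the field

Let $T\succeq0$ with $\|T\|\le C$. Denote the solution of $h+T\psi(h)=\omega$ by $\mathsf h(\omega)$, and put $\mathsf s=\psi(\mathsf h)$. For a constant $0<\alpha\le(2+\kappa\|T\|)^{-1}$, define
$$\mathsf h^0=\omega,\qquad\mathsf s^k=\psi(\mathsf h^k),\qquad\mathsf h^{k+1}=(1-\alpha)\mathsf h^k+\alpha(\omega-T\mathsf s^k).$$
Let $\mathfrak m=\sqrt n+\|\omega\|+\|y\|$ and $\mathfrak m_v=1+\max_{u\in N_r(v)}(|\omega_u|+|y_u|)$. The next lemma is a nonlinear form of the decay of inverses of sparse matrices [7].

**Lemma 2.**

1. *The map $\mathsf h$ is well defined and continuous in $(T,\omega,y)$, with $\|\mathsf h\|+\|\mathsf s\|\le C\mathfrak m$. The Jacobian of $\mathsf s$ is*
$$J=D(I+TD)^{-1}=D^{1/2}(I+D^{1/2}TD^{1/2})^{-1}D^{1/2},\qquad 0\preceq J\preceq\kappa I.$$
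2. *We have $\|\mathsf h^r-\mathsf h\|+\|\mathsf s^r-\mathsf s\|+\|\partial\mathsf s^r-J\|_F\le Ce^{-cr}\mathfrak m$.*
3. *Suppose $T$ is local and $k\le r$. Then $\mathsf h^k_v$ and $\mathsf s^k_v$ depend only on $(\omega_u,y_u)_{u\in N_k(v)}$. They are bounded by $C\Lambda^C\mathfrak m_v$, and their first and second partial derivatives in $\omega$ are bounded by $C\Lambda^C$. Replacing $T$ by another such matrix $T'$ changes them and their first derivatives by at most $C\Lambda^C\mathfrak m_v\|T-T'\|$.*

*Proof.* The solutions are exactly the vectors $\omega+T^{1/2}w$, where $w$ is a fixed point of
$$w\mapsto w-\alpha\{w+T^{1/2}\psi(\omega+T^{1/2}w)\}.$$
This map has a symmetric Jacobian with spectrum in $[0,1-\alpha]$. Its fixed point is therefore unique, continuous in the parameters, and of norm at most $C\mathfrak m$. Implicit differentiation completes (i).

The iterates $w^k$ started at zero satisfy $\mathsf h^k=\omega+T^{1/2}w^k$, which bounds the first two terms in (ii). Let $D^k$ be the matrix $D$ evaluated at $\mathsf h^k$. Differentiating the iteration in $\omega$ gives
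$$\partial w^{k+1}-\partial w=\{I-\alpha(I+T^{1/2}D^kT^{1/2})\}(\partial w^k-\partial w)-\alpha T^{1/2}(D^k-D)\,\partial\mathsf h .$$
Here $\|\partial\mathsf h\|\le C$, $\|\partial w\|_F\le C\sqrt n$ and $\|D^k-D\|_F\le\kappa\|\mathsf h^k-\mathsf h\|$. Summing the recursion yields $\|\partial w^r-\partial w\|_F\le Ce^{-cr}\mathfrak m$. Part (ii) follows from
$$\partial\mathsf s^r-J=D^rT^{1/2}(\partial w^r-\partial w)+(D^r-D)\,\partial\mathsf h.$$

For (iii), each step uses only neighbouring coordinates, and the rows of $T$ have $\ell^1$ norm at most $C\Delta$. Treat the listed quantities in order. By the chain rule, each has a bound $e_k$ satisfying $e_{k+1}\le C\Delta(e_k+f)$, where $f$ is controlled by products of the bounds already obtained. For the differences, $f$ carries a factor $\|T-T'\|$. We conclude using $(C\Delta)^r\le\Lambda^C$. ∎

### B.3 Normal approximation

Let $|U|\le\Lambda^2$, and let $\varsigma$ be an auxiliary random variable. Functions of $z\in\mathbb R^U$ may also depend on $\varsigma$. We call $F$ *smooth* if $F(0)\in L^2$ and its first and second partial derivatives are bounded by 1. We call $f$ *regular* if $f(0)\in L^1$ and
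$$|f(z)-f(z')|\le C\Lambda^C(\Upsilon+\|z\|+\|z'\|)\|z-z'\|,\qquad\Upsilon=\Upsilon(\varsigma)=O_*(1).$$

**Lemma 3.** *Let $Y=O_*(1)$ take values in $\mathbb R^U$. Let $g\sim\mathcal N(0,V)$ be independent of $(Y,\varsigma)$, with $\|V\|\le C$. Suppose that, for all smooth $F$ and all $v\in U$,*
$$\Big|\mathbb E[Y_vF(Y)]-\sum_uV_{vu}\mathbb E\,\partial_uF(Y)\Big|\le C\Lambda^Cn^{-1/4}.$$
*Then $|\mathbb Ef(Y)-\mathbb Ef(g)|\le C\Lambda^Cn^{-1/24}$ for every regular $f$.*

*Proof.* We may subtract $f(0)$ and divide by $C\Lambda^C$. Put $a=n^{1/24}$, and let $\Pi$ be the projection onto the ball of radius $a$. By the Markov and Cauchy–Schwarz inequalities, replacing $f$ by the $3a$-Lipschitz function $\mathbf 1\{\Upsilon\le a\}f\circ\Pi$ costs at most $C\Lambda^C/a$. Convolving with $\mathcal N(0,a^{-4}I)$ costs the same. The resulting function $\tilde f$ has second and third partial derivatives bounded by $Ca^5$.

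With $Y_\rho=\sqrt\rho\,Y+\sqrt{1-\rho}\,g$, we have
$$\frac d{d\rho}\mathbb E\tilde f(Y_\rho)=\frac12\sum_v\mathbb E\Big[\Big(\frac{Y_v}{\sqrt\rho}-\frac{g_v}{\sqrt{1-\rho}}\Big)\partial_v\tilde f(Y_\rho)\Big].$$
Apply the hypothesis to the first term, conditionally on $g$, and Gaussian integration by parts to the second. The main terms cancel. The remainder is at most $C\Lambda^Ca^5n^{-1/4}=C\Lambda^C/a$. ∎

## C Stability of the fixed-point system

We prove Proposition 1. Uniqueness for scalar fixed-point systems has been obtained by lifting them to convex problems over random variables [4, 5]. We exploit convexity in a related way, through a self-consistent coupling of two fields.

**An identity.** Take two triples. Let $(\Gamma^{ij})_{i,j\le2}$ be a positive semidefinite block matrix with $\Gamma^{ii}=\Gamma^i$. Choose jointly Gaussian noises with $\mathbb E[g^ig^{j\top}]=\mathcal T(\Gamma^{ij})$, and set $\Xi^{ij}=\mathbb E[s^is^{j\top}]$. Since $h^j=X\mu^j+g^j-T^js^j$, Gaussian integration by parts and Lemma 1(ii) give
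$$\mathbb E\langle s^i,h^j\rangle=\langle\mathbb E[X^\top s^i],\mu^j\rangle+\operatorname{tr}(\mathcal S(B^i)\Gamma^{ij})-\operatorname{tr}(\mathcal S(\Xi^{ij})R^j).\tag{8}$$

**Existence.** Consider the compact convex set of triples with $R\preceq I/\lambda$ and $\|\mu\|+\|\Gamma\|\le\varrho$. Map each triple to $(t\mu^+,R^+,t\Gamma^+)$, where
$$\mu^+=-\tfrac1{\lambda n}\mathbb E[X^\top s],\qquad R^+=(\lambda+\mathcal S(B))^{-1},\qquad\Gamma^+=R^+\mathcal S(\Xi)R^+,$$
and $t=\varrho/\max(\varrho,\|\mu^+\|+\|\Gamma^+\|)$. This map is continuous by Lemma 2(i) and dominated convergence. By Brouwer's theorem it has a fixed point.

Since $t\le1$, identity (8) gives at this point
$$\tfrac1n\mathbb E\langle s,h\rangle\le-\lambda a^2,\qquad a^2=\|\mu\|^2+\tfrac1n\operatorname{tr}\Gamma .$$
By H3, $\langle s-\psi(0),h\rangle\ge\|s-\psi(0)\|^2/\kappa$. Therefore
$$\lambda a^2+\kappa^{-1}\|s-\psi(0)\|_{(n)}^2\le\|\psi(0)\|_{(n)}\|h\|_{(n)}\le C(a+\|s\|_{(n)}).$$
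It follows that $a+\|s\|_{(n)}\le C$, and then $\|\Gamma\|\le C$ by Lemma 1(ii). These constants do not depend on $\varrho$. If $t<1$, we would have $\|\mu\|+\|\Gamma\|=\varrho$. For large $\varrho$ we thus get $t=1$, which gives a solution of (4).

**The coupling.** Take two $\delta$-solutions. Lemma 2(i) gives $\|h^i\|_{(n)}+\|s^i\|_{(n)}\le C$. We may therefore assume $\delta\le1$, and we have $\|\mathcal S(\Xi^{ij})\|\le C$.

For a matrix $O$ with $\|O\|\le1$, use the coupling $\Gamma^{12}=(\Gamma^1)^{1/2}O(\Gamma^2)^{1/2}$. The block matrix with blocks $\check\Gamma^{ij}=R^i\mathcal S(\Xi^{ij})R^j$ is positive semidefinite. Hence
$$\check\Gamma^{12}=(\check\Gamma^{11})^{1/2}\check O(\check\Gamma^{22})^{1/2},\qquad\|\check O\|\le1,$$
where $\check O$ is obtained from $\check\Gamma^{12}$ using the pseudo-inverses of the two square roots. The diagonal blocks do not depend on $O$, so $O\mapsto\check O$ is continuous. By Brouwer's theorem we can choose $O=\check O$.

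The Powers–Størmer inequality [21] states that $\|A^{1/2}-A'^{1/2}\|_F^2\le\|A-A'\|_1$ for positive semidefinite $A,A'$. Together with $\|AA'\|_1\le\|A\|_F\|A'\|_F$, it yields
$$\|\Gamma^{ij}-\check\Gamma^{ij}\|_1\le Cn\sqrt\delta\qquad\text{for all }i,j.\tag{9}$$

**Stability.** By (9) and Definition 2,
$$\operatorname{tr}\big((\lambda+\mathcal S(B^i))\Gamma^{ij}\big)=\operatorname{tr}(\mathcal S(\Xi^{ij})R^j)+O(n\sqrt\delta).$$
Thus (8) becomes
$$\tfrac1n\mathbb E\langle s^i,h^j\rangle=-\lambda\big(\langle\mu^i,\mu^j\rangle+\tfrac1n\operatorname{tr}\Gamma^{ij}\big)+O(\sqrt\delta).$$
Sum over $i,j$ with signs $(-1)^{i+j}$, and let $\Gamma^-=\sum_{i,j}(-1)^{i+j}\Gamma^{ij}\succeq0$. Since $\langle s^1-s^2,h^1-h^2\rangle\ge\|s^1-s^2\|^2/\kappa$, we obtain
$$\|s^1-s^2\|_{(n)}^2+\|\mu^1-\mu^2\|^2+\tfrac1n\operatorname{tr}\Gamma^-\le C\sqrt\delta.\tag{10}$$
In particular, $\|g^1-g^2\|_{(n)}^2=n^{-1}\operatorname{tr}\mathcal T(\Gamma^-)\le C\sqrt\delta$.

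It remains to control $(T^1-T^2)s^1$. Let $\tilde Z$ be an independent copy of $Z$. By (9) and (10),
$$n^{-2}\,\mathbb E\|R^1\tilde Z^\top s^1-R^2\tilde Z^\top s^2\|^2=\tfrac1n\sum_{i,j}(-1)^{i+j}\operatorname{tr}\check\Gamma^{ij}\le C\sqrt\delta .$$
By (10), the left side obeys the same bound with $s^2$ replaced by $s^1$. Now
$$(T^1-T^2)s^1=n^{-1}\mathbb E_{\tilde Z}[\tilde Z(R^1-R^2)\tilde Z^\top s^1].$$
Cauchy–Schwarz and $\mathbb E\|\tilde Z\|^2\le Cn$ give $\|(T^1-T^2)s^1\|_{(n)}^2\le C\sqrt\delta$. Subtracting the two equations (3) now yields $\|h^1-h^2\|_{(n)}\le C\delta^{1/4}$.

**Uniqueness.** For $\delta=0$, we get $\mu^1=\mu^2$ and $h^1=h^2$. The two solutions therefore share $D$ and $\Xi$. Let $t$ be minimal with $R^1\preceq tR^2$, and suppose $t>1$. The symmetric formula for $J$ gives $B^1\succeq B^2/t$. Hence $\lambda+\mathcal S(B^1)\succ(\lambda+\mathcal S(B^2))/t$, so $R^1\prec tR^2$, a contradiction. By symmetry $R^1=R^2$, and then $\Gamma^1=\Gamma^2$. ∎

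## D Cavity estimates under graph dependence

### D.1 An auxiliary estimator

Let $\chi$ be a $C^2$ function equal to the identity on $[-n^{1/16},n^{1/16}]$, with $|\chi|\le2n^{1/16}$, $0\le\chi'\le1$ and $|\chi''|\le C$. The functions $\bar\psi_v=\chi\circ\psi_v$ satisfy H3 with a larger constant. Let $\gamma\sim\mathcal N(0,I_p/n)$ be independent of $\xi$, and let $\eta\in(0,1]$. Define $\theta$ as the unique solution of
$$\lambda\theta+\tfrac1nX^\top\bar s=\eta\gamma,\qquad\bar s=\bar\psi(X\theta).\tag{11}$$
Let $\bar D$ be the diagonal Jacobian of $\bar\psi$ at $X\theta$, and let $H=\lambda+n^{-1}X^\top\bar DX$. In Appendices D and E we work with the triple
$$\mu=\mathbb E\theta,\qquad R=\mathbb EH^{-1},\qquad\Gamma=n\operatorname{Cov}(\theta).$$
All constants are uniform in $\eta$.

**Lemma 4.** *Let $Q=1+\|\gamma\|+n^{-1/2}(\|X\|+\|y\|)$.*

1. *We have $\|\theta\|+n^{-1/2}\|\bar s\|\le CQ^C$. The Jacobian of $\theta$ in $(\xi,\sqrt n\gamma)$ has norm at most $CQ^Cn^{-1/2}$.*
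2. *We have $\|\mu\|+\|R\|+\|\Gamma\|\le C$ and $\operatorname{Var}\mathcal G(X\theta)\le C/n$.*
3. *We have $n\,\mathbb E[\gamma\theta^\top]=\eta R$.*
4. *For deterministic $A$ with $\|A\|\le C$, we have $n^{-1}\operatorname{tr}(A(H^{-1}-R))=O_*(n^{-1/2})$.*

*Proof.* Strong monotonicity gives $\lambda\|\theta\|\le\|n^{-1}X^\top\bar\psi(0)-\eta\gamma\|$, which bounds $\theta$ and then $\bar s$. Differentiating (11) gives
$$H\,d\theta=\eta\,d\gamma-\tfrac1n\,dX^\top\bar s-\tfrac1nX^\top(\bar D\,dX\,\theta+\partial_y\bar\psi\,dy).$$
For a unit displacement of $(\xi,\sqrt n\gamma)$, it follows that $\|d\theta\|\le CQ^Cn^{-1/2}$. This proves (i), and shows that
$$\|d(X\theta)\|+\|d\bar D\|_F+\|dH\|_F\le CQ^C.$$
The gradients of $\mathcal G(X\theta)$ and $n^{-1}\operatorname{tr}(AH^{-1})$ are therefore at most $CQ^Cn^{-1/2}$. All moments of $Q$ are bounded, so (6) gives (ii) and (iv). Part (iii) is Gaussian integration by parts, since $\partial_\gamma\theta=\eta H^{-1}$. ∎

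### D.2 Removing a neighbourhood

Fix an independent copy $\xi'$ of $\xi$. For $U\subset[n]$, let $S_U=\bigcup_{u\in U}S_u$. Let $\xi^U$ equal $\xi'$ on $S_U$ and $\xi$ elsewhere. A superscript $U$ marks a quantity computed from $(\xi^U,\gamma)$, and we write $v$ for $\{v\}$. Such a quantity has its original law and is independent of $\xi_{S_U}$.

**Lemma 5.** *Let $v\in U$ and $|U|\le\Lambda^2$. For deterministic $A$ with $\|A\|\le1$,*
$$x_v^\top A\theta=x_v^\top A\theta^U-(\mathcal T(AR)\bar s)_v+O_*(n^{-1/4}).$$

*Proof. Step 1: the secant identity.* Samples outside $N(U)=\bigcup_{u\in U}N(u)$ are unchanged by the resampling. For such a sample $j$, we have $\bar s_j-\bar s_j^U=\tilde D_jx_j^\top(\theta-\theta^U)$. Here $\tilde D_j\ge0$ is the average of $\partial_h\bar\psi_j(\cdot,y_j)$ between $x_j^\top\theta^U$ and $x_j^\top\theta$. Subtracting the two equations (11) gives
$$\theta-\theta^U=-\tfrac1n\tilde H^{-1}\sum_{u\in N(U)}(x_u\bar s_u-x_u^U\bar s_u^U),\qquad\tilde H=\lambda+\tfrac1n\sum_{j\notin N(U)}\tilde D_jx_jx_j^\top.\tag{12}$$
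Hence $\|\theta-\theta^U\|=O_*(n^{-7/16})$. The vector $\theta^v-\theta^U$ is independent of $x_v$, so $x_v^\top A(\theta^v-\theta^U)=O_*(n^{-7/16})$. It therefore suffices to treat $U=\{v\}$. Write $N=N(v)$.

*Step 2: removing the boundary.* Let
$$H_0=\lambda+\tfrac1n\sum_{j\notin N_2(v)}\bar D_j^Nx_jx_j^\top.$$
This is a function of $(\xi^N,\gamma)$. We can write $\tilde H-H_0=n^{-1}\sum_{j\notin N}e_jx_jx_j^\top$. For $j\in N_2(v)\setminus N$, we have $|e_j|\le C$. For the other $j$, H3 gives
$$|e_j|\le C|x_j^\top(\theta-\theta^v)|+C|x_j^\top(\theta-\theta^N)|.$$
By Step 1, $\|e\|=O_*(n^{1/16})$.

For any random vector $b=O_*(\sqrt n)$, the resolvent identity and Cauchy–Schwarz give
$$\Big|\tfrac1nx_v^\top A(H_0^{-1}-\tilde H^{-1})b\Big|\le\max_{j\notin N}\Big|\tfrac1nx_v^\top AH_0^{-1}x_j\Big|\cdot\|e\|\cdot\frac{\|X\|\|b\|}{\lambda n}.$$
For $j\notin N$, the pair $(H_0,x_j)$ is independent of $x_v$. By Lemma 1(iii), each term in the maximum is $O_*(n^{-1/2})$. The right side is thus $O_*(n^{-5/12+1/16})$. Since $|\bar s_u|,|\bar s_u^v|\le2n^{1/16}$, replacing $\tilde H$ by $H_0$ in (12) changes $x_v^\top A(\theta-\theta^v)$ by $O_*(n^{-7/24})$.

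*Step 3: the remaining bilinear forms.* Let $u\in N$. The pair $(H_0,x_u^v)$ is independent of $x_v$, so
$$\tfrac1nx_v^\top AH_0^{-1}x_u^v=O_*(n^{-1/2}).$$
The matrix $H_0$ is independent of $(x_u,x_v)$, and $H_0^{-1}-(H^N)^{-1}$ has rank at most $\Delta^2$ and bounded norm. Lemmas 1(iv) and 4(iv) give
$$\tfrac1nx_v^\top AH_0^{-1}x_u=\mathcal T(AR)_{vu}+O_*(n^{-1/2}).$$
Substitute both estimates into (12), and recall that $\mathcal T(AR)$ is local. ∎

### D.3 Gaussian behaviour of the cavity field

The next lemma concerns inner products of two independent concentrated vectors. A central limit theorem of this type appears in [15]. Our proof uses the covariance identity, as in [6].

**Lemma 6.** *Let $v\in U$, $|U|\le\Lambda^2$ and $t=\theta^U-\mu$. Let $w=At$ or $w=A\gamma$, where $A$ is deterministic with $\|A\|\le1$, and put $\Gamma_w=n\,\mathbb E[wt^\top]$. For every smooth $F$ with auxiliary variable $\varsigma=\xi_{S_U}$,*
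$$\mathbb E[x_v^\top w\,F(X_Ut)]=\sum_{u\in U}\mathcal T(\Gamma_w)_{vu}\,\mathbb E\,\partial_uF(X_Ut)+O(\Lambda^Cn^{-1/2}).$$

*Proof.* The centred vectors $w$ and $t$ are functions of $\zeta=(\xi^U,\sqrt n\gamma)$, which is independent of $\varsigma$. Define
$$\tau_{ik}=\int_0^1\big\langle\mathbb E_{\tilde\zeta}\nabla w_i(\zeta^{(\rho)}),\nabla t_k(\zeta)\big\rangle\,d\rho.$$
Lemma 4(i) gives $\|\tau\|=O_*(1/n)$, and (7) gives
$$\mathbb E[w_if(t)]=\sum_k\mathbb E[\tau_{ik}\partial_kf(t)].\tag{13}$$
Applying (13) conditionally on $\varsigma$ yields
$$\mathbb E[x_v^\top w\,F]=\sum_u\mathbb E[x_v^\top\tau x_u\,\partial_uF].$$
By Lemma 1(iv), $x_v^\top\tau x_u=\operatorname{tr}(\tau\Sigma_{uv})+O_*(n^{-1/2})$.

Next apply (13) to $f=(\Sigma_{uv}^\top t)_i\,\partial_uF$ and sum over $i$:
$$\mathbb E[t^\top\Sigma_{uv}w\,\partial_uF]=\mathbb E[\operatorname{tr}(\tau\Sigma_{uv})\partial_uF]+\sum_{u'\in U}\mathbb E[t^\top\Sigma_{uv}\tau x_{u'}\,\partial_{u'}\partial_uF].$$
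The last sum is $O(\Lambda^Cn^{-1/2})$. Finally, $t^\top\Sigma_{uv}w$ has mean $\mathcal T(\Gamma_w)_{vu}$ and gradient $O_*(n^{-1/2})$. By (6), it can be replaced by its mean with the stated error. ∎

## E Proofs of Proposition 2, Theorem 1 and Corollary 1

*Proof of Proposition 2.* Every approximation in Steps 1–3 has error at most $C(e^{-cr}+\Lambda^Cn^{-c})$. Take $r=\lfloor c_0\log n/\log\Delta\rfloor$ with $c_0$ small. These errors are then $O(\varepsilon)$, where $\varepsilon=n^{-c/\log\Delta}$. If $r=0$, then $\varepsilon$ is bounded below, and the claim follows from the moment bounds. Assume therefore that $r\ge1$, and set $\eta=\sqrt\varepsilon$.

*Step 1: a local representation.* Let $U_v=N_{r+1}(v)$, and define
$$\check h_v=\mathsf h_v^r(X\theta^{U_v}),\qquad\check s=\psi(\check h).$$
Here the matrix $X$ is not resampled. We claim that
$$\|X\theta-\check h\|_{(n)}+\|\bar s-\check s\|_{(n)}\le C\varepsilon.\tag{14}$$

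Put $\hat\omega=X\theta+T\bar s$, so that $\|\hat\omega\|_{(n)}\le C$. Lemma 5 gives
$$\hat\omega_u=x_u^\top\theta^{U_v}+O_*(n^{-1/4}),\qquad u\in U_v.\tag{15}$$
In particular $\hat\omega_u=O_*(1)$. The vector $X\theta$ solves $h+T\bar\psi(h)=\hat\omega$. By Lemma 2(ii), the pair $(X\theta,\bar s)$ is within $Ce^{-cr}$, in the norm $\|\cdot\|_{(n)}$, of the $r$-th iterates built with $\bar\psi$.

At $v$, those iterates agree with the ones built with $\psi$, unless $|\mathsf s_u^k(\hat\omega)|>n^{1/16}$ for some $k\le r$ and $u\in N_r(v)$. All these variables are $O_*(1)$ by Lemma 2(iii). The exceptional event therefore has probability at most $C\Lambda^Cn^{-1/8}$, and it contributes at most $C\Lambda^Cn^{-1/32}$ in $L^2$. Now (15) and Lemma 2(iii) prove (14). They also show that
$$\check s_u=\mathsf s_u^r(X\theta^{U_v})+O_*(n^{-1/4}),\qquad u\in N(v).$$

*Step 2: passage to the field.* Apply Lemma 6 with $w=t$, followed by Lemma 3. In the expectation of any regular function, we may then replace $X_{U_v}\theta^{U_v}=X_{U_v}\mu+X_{U_v}t$ by $\omega_{U_v}=X_{U_v}\mu+g_{U_v}$, at a cost $C\Lambda^Cn^{-1/24}$.

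Let $a$ be a deterministic unit vector and let $u\in N(v)$. By Lemma 2(iii), the following functions, evaluated at $X_{U_v}\mu+z$, are regular in $z$:
$$\phi_v(\mathsf h_v^r,y_v),\qquad(x_v^\top a)\,\mathsf s_v^r,\qquad\mathsf s_u^r\,\mathsf s_v^r,\qquad\partial_u\mathsf s_v^r.$$
We use (14) before this replacement and Lemma 2(ii) after it. For every deterministic local matrix $M$ with $\|M\|\le C$, we obtain
$$\begin{aligned}
\mathbb E\,\mathcal G(X\theta)&=\mathbb E\,\mathcal G(h)+O(\varepsilon),\\
\tfrac1n\mathbb E\langle Xa,\bar s\rangle&=\tfrac1n\mathbb E\langle Xa,s\rangle+O(\varepsilon),\\
\tfrac1n\mathbb E[\bar s^\top M\bar s]&=\tfrac1n\operatorname{tr}(M\Xi)+O(\varepsilon),\\
\tfrac1n\sum_{v,u}M_{vu}\,\mathbb E\,\partial_u\mathsf s_v^r(X\theta^{U_v})&=\tfrac1n\operatorname{tr}(MB)+O(\varepsilon).
\end{aligned}\tag{16}$$
The last line uses $\|M\|_F\le C\sqrt n$ and the symmetry of $B$. The errors $e^{-cr}$ enter only through Euclidean and Frobenius norms, so they are never multiplied by a power of $\Lambda$.

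*Step 3: the three equations.* Taking expectations in (11) and using the second line of (16) gives
$$\big\|\lambda\mu+\tfrac1n\mathbb E[X^\top s]\big\|\le C\varepsilon.$$

Next let $w=A\gamma$ or $w=A(\theta-\mu)$, with $\|A\|\le1$. By Lemma 4, the matrix $\Gamma_w$ equals $\eta AR$ or $A\Gamma$ respectively. By Lemma 1(iii) and H2, the vector $(x_v^\top w^{U_v})_v$ is bounded in $\|\cdot\|_{(n)}$. We can therefore apply (14), then Lemma 6, then the last line of (16), to get
$$\tfrac1n\sum_v\mathbb E[x_v^\top w^{U_v}\,\bar s_v]=\tfrac1n\operatorname{tr}(\Gamma_w\mathcal S(B))+O(\varepsilon).$$
On the other hand, (11) gives
$$\tfrac\lambda n\operatorname{tr}\Gamma_w+\tfrac1n\mathbb E\langle Xw,\bar s\rangle=\eta\,\mathbb E\langle w,\gamma\rangle.$$

For $w=A\gamma$, we have $w^{U_v}=w$. Hence
$$\tfrac\eta n\operatorname{tr}\big(A\{R(\lambda+\mathcal S(B))-I\}\big)=O(\varepsilon).$$
For $w=A(\theta-\mu)$, Lemma 5 produces the additional term $-n^{-1}\mathbb E[\bar s^\top\mathcal T(AR)\bar s]$. The third line of (16) evaluates it, and we obtain
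$$\tfrac1n\operatorname{tr}\big(A\{\Gamma(\lambda+\mathcal S(B))-R\mathcal S(\Xi)\}\big)=O(\varepsilon+\eta).$$
Taking suprema over $A$ bounds both matrices in braces by $Cn\sqrt\varepsilon$ in trace norm. Multiply the second on the right by $R$, and use the transpose of the first. This shows that $(\mu,R,\Gamma)$ is a $C\sqrt\varepsilon$-solution.

*Step 4: return to $\hat\theta$.* The gradient of the objective (1) at $\theta$ equals $\eta\gamma+n^{-1}X^\top(\psi(X\theta)-\bar s)$. Strong convexity gives
$$\|\theta-\hat\theta\|\le CQ\big(\eta+n^{-1/2}\|\psi(X\theta)-\bar s\|\big).$$
Since $\check s=\psi(\check h)$, (14) implies $\|\psi(X\theta)-\bar s\|_{(n)}\le C\varepsilon$. As in Lemma 4, $\|\hat\theta\|\le CQ^C$, so
$$|\mathcal G(X\theta)-\mathcal G(X\hat\theta)|\le CQ^C\|\theta-\hat\theta\|.$$
By Cauchy–Schwarz, this difference and $\|\theta-\hat\theta\|$ both have expectation $O(\sqrt\varepsilon)$. Lemma 4(ii) and the first line of (16) complete the proof. ∎

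*Proof of Theorem 1.* Apply Proposition 1 to the exact solution and to the triple of Proposition 2. By Cauchy–Schwarz,
$$|\mathbb E\,\mathcal G(h)-\mathbb E\,\mathcal G(h_\star)|\le C\|h-h_\star\|_{(n)}\le C\delta_n^{1/4}.$$
The same bound holds for $\|\mu-\mu_\star\|$. The triangle inequality gives the result. ∎

*Proof of Corollary 1.* With probability tending to one, we have $d_{\max}\le\log n$, $\|\nu\|\le C$ and $|\mathcal U|\ge cn$. Proposition 3 then applies with $\log\Delta\le C\log\log n$. Take $\phi_v=\mathbf 1\{v\in\mathcal U\}\phi$ in Theorem 1. ∎

## F Proof of Theorem 2

*Step 1: a Gaussian design.* Let $X'=\bar Py(W\nu)^\top+Z'$, where $Z'$ is centred Gaussian with row covariances
$$\Sigma'_{uv}=(K_0)_{uv}I+(K_1)_{uv}\Omega.$$
Primes refer to this design. Since $\|K\|\le C$ by (6), it satisfies H2. Its maps are
$$\mathcal S'(M)=\sum_i\tfrac1n\operatorname{tr}(K_iM)\Omega_i,\qquad\mathcal T'(A)=\sum_i\tfrac1n\operatorname{tr}(\Omega_iA)K_i.$$
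Gaussian integration by parts gives $n^{-1}\mathbb E[Z'^\top s']=\mathcal S'(B')\mu$. The system (4) for $X'$ is therefore equivalent to (5). Proposition 1 gives existence and uniqueness, and shows that the five scalars are bounded when $\|\nu\|\le C$.

Let $(\mu,R,\Gamma)$ be this solution. We will show that it is a $C\varepsilon$-solution for $X$, with $r$ and $\varepsilon$ chosen as in Appendix E.

Expanding $R$ in a Neumann series in the contraction $O=I-\Omega/\|\Omega\|$ gives
$$\|\Omega_i\mu\|_\infty\le C\sum_{k\ge0}e^{-ck}\|\Omega_iO^kW\nu\|_\infty.$$
The right side has expectation $O(\sqrt{\log n/n})$ over $\nu$. With probability tending to one, we therefore have $d_{\max}\le\log n$, $\|\nu\|\le C$ and
$$\|W\nu\|_\infty+\|\mu\|_\infty+\|\Omega\mu\|_\infty\le n^{-1/3}.$$
We work on this event.

*Step 2: means and covariances.* Let $G=P\xi W^\top$, with rows $G_v$, and let $X^0=\sigma(G)$, which is centred. The map $\xi\mapsto X-X^0$ is $C\Delta n^{-1/3}$-Lipschitz. Taylor's formula gives
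$$\|\mathbb Ex_v-(\bar Py)_vW\nu\|\le C\Delta^2n^{-1/3}.$$
Hence, for deterministic $a$ with $\|a\|\le C$,
$$x_v^\top a=(\bar Py)_v\langle W\nu,a\rangle+x_v^{0\top}a+O_*(n^{-1/3}).\tag{17}$$

The Hermite expansion of the odd function $\sigma$ gives
$$\operatorname{Cov}(X^0_{ui},X^0_{vj})=\sum_{k\text{ odd}}\alpha_k\Omega_{ij}^k,\qquad\alpha_1=(K_1)_{uv},\quad\sum_k\alpha_k=K_{uv},\quad\sum_k|\alpha_k|\le C.$$
So $\operatorname{Cov}(x_u^0,x_v^0)-\Sigma'_{uv}$ has zero diagonal and entries bounded by $C|\Omega_{ij}|^3$. Its absolute row and column sums are at most $Cn^{-1/4}$. Consequently $\|\Sigma_{uv}-\Sigma'_{uv}\|\le C\Delta n^{-1/4}$. Both covariances vanish for $u\notin N(v)$. For $M\succeq0$, we deduce
$$\|T-T'\|+\|V-V'\|\le C\Delta^2n^{-1/4},\qquad\|\mathcal S(M)-\mathcal S'(M)\|\le C\Delta^2n^{-1/4}\,\tfrac1n\operatorname{tr}M.\tag{18}$$

*Step 3: Gaussian projections.* Let $|U|\le\Lambda^2$, and let $F$ be smooth, with an auxiliary variable independent of $\xi$. By (7),
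$$\mathbb E[x_v^{0\top}a\,F(X_U^0\mu)]=\sum_{u\in U}\mathbb E[\tau_u\,\partial_uF],$$
where
$$\tau_u=(P^2)_{vu}\int_0^1\big\langle a\odot\sigma'(G_v^{(\rho)}),\ \Omega(\mu\odot\sigma'(G_u))\big\rangle\,d\rho.$$
The mean of $\tau_u$ is $\operatorname{Cov}(x_v^{0\top}a,x_u^{0\top}\mu)$. Its gradient is bounded by
$$C\|\mu\|_\infty+C\|\Omega(\mu\odot\sigma'(G_u))\|_\infty.$$
Each coordinate of the last vector is $C\|\mu\|_\infty$-Lipschitz in $\xi$, and its mean is at most $C\|\Omega\mu\|_\infty$ in absolute value. The gradient is thus $O_*(n^{-1/4})$. By (6) and Step 2,
$$\mathbb E[x_v^{0\top}a\,F(X_U^0\mu)]=\sum_{u\in U}a^\top\Sigma'_{vu}\mu\ \mathbb E\,\partial_uF(X_U^0\mu)+O(\Lambda^Cn^{-1/4}).\tag{19}$$
Taking $a=\mu$, Lemma 3 allows us to replace $X_U^0\mu$ by $Z'_U\mu$ in expectations of regular functions.

*Step 4: comparison of the fields.* Take $U=U_v$. Since $\|V_{UU}^{1/2}-V_{UU}'^{1/2}\|\le\|V-V'\|^{1/2}$, we can couple $g_U$ and $g'_U$ within $O_*(n^{-1/8})$. Now combine (17), (18), Lemma 2(iii) and Step 3. For $u\in N(v)$, the expectations of
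$$\phi_v(\mathsf h_v^r,y_v),\qquad\mathsf s_v^r,\qquad\mathsf s_u^r\mathsf s_v^r,\qquad\partial_u\mathsf s_v^r$$
under $(T,\omega)$ and under $(T',\omega')$ differ by at most $C\Lambda^Cn^{-c}$. By Lemma 2(ii), for every local $M$ with $\|M\|\le C$,
$$|\mathbb E\,\mathcal G(h)-\mathbb E\,\mathcal G(h')|+\tfrac1n|\operatorname{tr}(M(B-B'))|+\tfrac1n|\operatorname{tr}(M(\Xi-\Xi'))|\le C\varepsilon.$$
Take $M=\mathcal T(A)$, maximize over $\|A\|\le1$, and use (18). This gives
$$\|\mathcal S(B)-\mathcal S'(B')\|_1+\|\mathcal S(\Xi)-\mathcal S'(\Xi')\|_1\le Cn\varepsilon,$$
which controls the last two terms in Definition 2.

For the first term, let $a$ be a unit vector. Replace $s_v$ by $\mathsf s_v^r$, and apply (17) and (19). The matrix $(a^\top\Sigma'_{vu}\mu)_{v,u}$ is local and has bounded norm. The same comparison therefore yields
$$\tfrac1n\mathbb E\langle Xa,s\rangle=-m\langle W\nu,a\rangle+a^\top\mathcal S'(B')\mu+O(\varepsilon)=-\lambda a^\top\mu+O(\varepsilon).$$
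Thus $(\mu,R,\Gamma)$ is a $C\varepsilon$-solution for $X$. Proposition 1 and Theorem 1 now give
$$\mathbb E\big|\mathcal G(X\hat\theta)-\mathbb E\,\mathcal G(h')\big|\le Cn^{-c/\log\log n}.\tag{20}$$

*Step 5: the zero-one loss.* It remains to show that the $h'_v$ have little mass near zero. With probability tending to one, at least $cn$ nodes are isolated and labelled. Each of them forms a $1\times1$ diagonal block of $K_0$. This block is a positive constant, because $\sigma$ is nonlinear. At such a node, $|s'_v|\ge(1+e^{|h'_v|})^{-1}$. Since $\|h'\|_{(n)}\le C$, Markov's inequality gives $q_0\ge c$.

As $R\succeq cI$, we deduce that $\Gamma\succeq cR$, that $V'\succeq cT'$, and that $T'_{vv}\ge cK_{vv}$. Let $t_v$ be the $v$-th column of $T'$. Since $T'\succeq t_vt_v^\top/T'_{vv}$, we can write
$$\omega'=\omega''+(c/T'_{vv})^{1/2}\zeta_0\,t_v,$$
where $\zeta_0$ is standard Gaussian and independent of $\omega''$. Moreover,
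$$(I+T'D')^{-1}T'=T'^{1/2}(I+T'^{1/2}D'T'^{1/2})^{-1}T'^{1/2}\succeq cT'.$$
It follows that $\partial h'_v/\partial\zeta_0\ge c\sqrt{K_{vv}}$. Hence $\mathbb P(|h'_v|\le t)\le Ct/\sqrt{K_{vv}}$ for all $t>0$.

The variance of $(P\zeta)_v$ lies in $[(1+\deg v)^{-2},1]$. So $K_{vv}\ge c_k>0$ on the nodes of degree at most $k$. With probability tending to one, the remaining nodes form a fraction at most $C/k$.

Finally, bound $\mathbf 1\{yh\le0\}$ above and below by $1/t$-Lipschitz functions of $h$ that agree with it for $|h|>t$, and apply (20). The conditional expectation of the absolute value of the quantity in Theorem 2 is then at most
$$C\big(t^{-1}n^{-c/\log\log n}+t/\sqrt{c_k}+1/k\big).$$
Let $n\to\infty$, then $t\to0$, and then $k\to\infty$. ∎
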